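# Spurious Attractors in Analog SAT Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the analog SAT solver of Ercsey-Ravasz and Toroczkai, which runs gradient descent on a weighted sum of clause losses while the weights grow exponentially. It has been believed since 2011 that, on satisfiable formulas, the solver has no attractors other than solutions and finds one in polynomial continuous time, at the price of exponential energy. We disprove this. Our tool comes from robust optimization over multiple domains, where the progress of descent is charged to the movement of the weights. We show that satisfiable random regular $k$-SAT has a spurious attractor, and that on dense planted 3-SAT this attractor captures a random start with high probability. We construct satisfiable 3-SAT formulas on which, except with exponentially small probability, the solver violates a constant fraction of the clauses forever. The regularized solver proposed later also has spurious attractors, for every strength of the regularizer. Finally, a broad class of weighted descent solvers can be simulated at inverse-polynomial precision with polynomial overhead. Within this class, exponential energy gives no robust polynomial-time solver unless NP = RP.

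## 1 Introduction

Boolean satisfiability (SAT) is a principal target for analog hardware. A prominent design is the dynamical system of Ercsey-Ravasz and Toroczkai (2011). It relaxes each variable to $[-1,1]$ and descends a weighted sum of clause losses. With fixed weights, the descent would stop at a local minimum. Each weight therefore grows exponentially, at a rate given by the violation of its clause.

The designers argued that the growth removes every trap, so that on a satisfiable formula the basins of the solutions fill the cube up to a null set. Their simulations indicated polynomial continuous time, with the exponential cost moved into energy. These properties motivated circuit designs (Yin et al. 2016) and a MaxSAT solver (Molnár et al. 2018). They rest on a proof sketch and on experiments.

A rigorous analysis meets two obstacles. A spurious trap is not an equilibrium, because the weights keep growing there. Also, the speed of the descent is unbounded.

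Our starting point is that the solver is a continuous-time form of the algorithm of Qian et al. (2019) for learning one model over several domains. The assignment plays the role of the model, and the clauses are the domains. Qian et al. bound the total progress of non-convex descent by the initial loss plus the distance travelled by the normalized weights. This argument suits the solver, since the normalized weights move at bounded speed however large the weights become.

We use the argument in two ways. Locally, it shows that growing weights can stabilize a trap. Globally, it shows that polynomial time allows only polynomially many significant descent steps. Table 1 lists the results.

**Table 1.** Results for $N$ variables. The formulas in the first four rows are satisfiable.

| Solver | Formula | Start | Outcome |
|---|---|---|---|
| Original | Random regular $k$-SAT, $k\ge14$ | Open set | Tends to a non-solution |
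| Original | Dense planted 3-SAT | Probability $1-o(1)$ | Tends to a non-solution |
| Original | Bounded-occurrence 3-SAT | Probability $1-e^{-cN}$ | Always violates $cN$ clauses |
| Regularized | Ring of implications and one clause | Open set | Stays in a wrong orthant |
| Weighted descent, finite precision | Any | Any | Polynomial-overhead simulation |

## 2 Related Work

The absence of spurious attractors is property (iv) of Ercsey-Ravasz and Toroczkai (2011), argued in their Supplement E. Sumi et al. (2016) restate that the solver always succeeds, with an exception for highly symmetric formulas of low density. Our random formulas fall outside that exception. The closest observation is due to Molnár et al. (2018). They found numerically that the center of the cube can attract the dynamics on dense *unsatisfiable* formulas, and added a regularizer to repel it. For satisfiable formulas they retain the original claim. We know of no earlier proof of failure on typical satisfiable formulas, or of an exponentially small probability of success.

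Clause weighting originates in discrete local search. Morris (1993) made his breakout method loop on a formula with one positive clause and a family of implications. The formula in Theorem 4 is modeled on his. Combining a slow and a fast Lyapunov function is classical in singular perturbation theory (Saberi and Khalil 1984). Here we need a version with constants independent of the dimension.

The effect of noise on the solver has been studied by simulation (Connor et al. 2015). General digital simulations of analog systems have costs governed by derivative bounds (Vergis, Steiglitz, and Dickinson 1986) or trajectory length (Bournez, Graça, and Pouly 2017). Both can be exponential here.

## 3 Spurious Attractors in Analog SAT Solving

Consider $M$ clauses on $N$ variables. Clause $m$ has a sign vector $c_m\in\{0,\pm1\}^N$, and we write $i\in m$ if $c_{mi}\ne0$. Its violation at $s\in[-1,1]^N$ is
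$$K_m(s)=\prod_{i\in m}\frac{1-c_{mi}s_i}{2}.$$
We study systems of the form
$$\dot s=-\sum_m a_m\nabla f_m(s),\qquad \dot a_m=a_m\,r_m(s).\tag{1}$$
The *original solver* has $f_m=K_m^2$ and $r_m=K_m$. Its trajectories exist for all $t\ge 0$ and stay in the cube. The *standard start* takes $a(0)=\mathbf 1$ and $s(0)$ uniform in the cube. The current assignment is $\operatorname{sgn}s(t)$, where $+1$ means true and $\operatorname{sgn}0=1$. Unmarked norms are Euclidean or spectral.

Put $A=\sum_m a_m$, $p=a/A$ and $\mathcal L(p,s)=p^\top f(s)$. Then $s$ follows gradient descent on $\mathcal L$ with gain $A$, and $p$ follows multiplicative weights, $\dot p_m=p_m(r_m-p^\top r)$. Hence
$$\frac{d}{dt}\mathcal L=-A\|\nabla_s\mathcal L\|^2+\dot p^\top f.\tag{2}$$
This split into descent and movement is the step behind Lemma 2 of Qian et al. (2019). We first localize it by measuring the loss from a moving local minimum. All proofs are in the appendix.

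**Lemma 1.** Let $U(t,x)$ be smooth and let $\dot s=-\eta(t)\nabla U(t,s)$ with $\eta>0$. Suppose $s(t)$ lies in a convex set $X$ on which $\nabla^2U\succeq\kappa I$, where $\kappa>0$. Suppose $U(t,\cdot)$ has a minimizer $s^\circ(t)$ in the interior of $X$. Put
$$g=\sqrt{U(t,s)-U(t,s^\circ)},\qquad \nu=\sup_{x\in X}\|\partial_t\nabla U(t,x)\|.$$
Then $\|s-s^\circ\|\le\sqrt{2/\kappa}\,g$, the function $g$ is locally Lipschitz, and almost everywhere
$$\dot g\le-\kappa\eta g+\nu/\sqrt{2\kappa}.$$

### 3.1 Capture by the Center

Take the original solver on a formula with exactly $k$ literals per clause. At $s=0$ every weight grows at rate $\gamma=2^{-k}$. We remove this common growth. For a normalizing number $d>0$, define
$$w_m=a_me^{-\gamma t},\qquad \ell_m(x)=\tfrac12\prod_{i\in m}(1-c_{mi}x_i)^2,\qquad U(t,x)=\frac1d\sum_m w_m\ell_m(x).$$
Then $\dot s=-\eta\nabla U$ with $\eta=2\gamma^2de^{\gamma t}$. Also define
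$$b=\frac1d\sum_m w_mc_m=-\nabla U(t,0),\qquad \Sigma=\frac1d\sum_m c_mc_m^\top.$$

Fix $h\in(0,1]$. We assume that some symmetric matrix $S$ satisfies
$$\tfrac{1+h}{2}I\preceq S\preceq kI,\qquad \|\Sigma-S\|\le\varepsilon,\qquad \max_i|\Sigma_{ii}-1|\le\varepsilon.\tag{3}$$
Set $H=2S-I\succeq hI$ and $B=\gamma SH^{-1}\succeq\frac\gamma2I$. Let $\mathcal R$ be the region
$$\|s\|_\infty\le\varepsilon,\qquad \|w-\mathbf 1\|_\infty\le\varepsilon,\qquad \|b\|\le\varepsilon^2.$$

**Lemma 2.** There are positive constants $\varepsilon_0\le 1$, $\theta_0\le1$ and $C_0$ with the following property. Assume (3) with $\varepsilon\le\varepsilon_0$. While the state is in $\mathcal R$, Lemma 1 applies with $X=[-\varepsilon,\varepsilon]^N$ and $\kappa=h/2$, and almost everywhere
$$s=H^{-1}b+O(\varepsilon\|b\|+g),\qquad g=O(\|s-H^{-1}b\|+\varepsilon\|b\|),\tag{4}$$
$$\dot b=-Bb+O(\varepsilon\|b\|+g),\qquad \|\dot w\|_\infty=O(\|b\|+g),\tag{5}$$
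$$\dot g\le-\tfrac h2\eta g+O(\|b\|+g).\tag{6}$$
Moreover, for any constant $\theta$ with $C_0/\eta\le\theta\le\theta_0$,
$$\frac d{dt}(\|b\|+\theta g)\le-\frac\gamma4(\|b\|+g).\tag{7}$$
All constants, including the implicit ones, depend only on $k$ and $h$.

**Corollary 1.** Under the same assumptions there is $\delta=\delta(k,h,\varepsilon)>0$ with the following property. Suppose that at some time $\eta\ge C_0/\theta_0$, and that $\|s\|$, $\|b\|$ and $\|w-\mathbf 1\|_\infty$ are at most $\delta$. Then the state stays in $\mathcal R$ from that time on, and $s(t)\to0$ exponentially.

**Remark.** The original instability argument perturbs the weights so that one $K_m$ becomes the largest, and concludes that its weight eventually dominates. But $s$ responds to the weights. In the situation above, the differences between the $K_m$ decay exponentially, so all ratios of weights converge. A larger gain only strengthens (6).

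### 3.2 Random Formulas

A *random $D$-regular $k$-SAT formula* is uniform among formulas in which every literal occurs in exactly $D$ clauses and every clause has $k$ distinct variables.

**Theorem 1.** Fix $k\ge3$ and $D\ge12k$. With probability tending to one as $N\to\infty$, there is an open neighborhood of $(s,a)=(0,\mathbf 1)$ from which every trajectory of the original solver has $s(t)\to0$. The formula is always satisfiable if $D\le2^k/(2ek)$. The two conditions on $D$ are compatible for every $k\ge14$.

To reach the standard start, we turn to the planted ensemble of Barthel et al. (2002). Fix a hidden assignment and $q\in[0,1/4]$. Clauses are drawn independently, each on three uniformly chosen distinct variables. Under the hidden assignment, the literals of a clause are distributed as follows:

- All three are true with probability $q$.
- Each pattern with two true literals has probability $(1-4q)/6$.
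- Each pattern with one true literal has probability $(1+2q)/6$.

**Theorem 2.** Fix $q\in(1/16,1/4]$ and let $M/N^2\to\infty$ as $N\to\infty$. With probability tending to one over the formula and the standard start, the original solver has $s(t)\to0$.

### 3.3 Failure at All Times

In Theorems 1 and 2 the trajectory does not converge to a solution. It could still pass through the orthant of one, where an external checker would notice it. The next result excludes this as well.

**Theorem 3.** There are constants $c,d>0$ and satisfiable formulas with arbitrarily large $N$ that have the following properties. The clauses are distinct and have exactly three literals. Every variable occurs at most $d$ times. With probability at least $1-e^{-cN}$ over the standard start, the assignment $\operatorname{sgn}s(t)$ of the original solver violates at least $cN$ clauses for every $t\ge0$.

**Remark.** No limit is placed on time, energy or precision. Exponentially many independent restarts are needed, even if each runs forever.

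### 3.4 The Regularized Solver

Molnár et al. (2018) keep $r_m=K_m$ and use
$$f_m=K_m^2+\frac\beta N\sum_i\cos^2\frac{\pi s_i}2 .$$
The added term repels the center. However, traps also occur elsewhere.

**Theorem 4.** For every $\beta\ge0$ there is an $N$ with the following property, and $N=11$ works for all $\beta\le1/8$. Consider
$$(x_1\vee\dots\vee x_N)\ \wedge\bigwedge_{i\in\mathbb Z_N}(\bar x_i\vee x_{i+1}),$$
whose only solution is all-true. For a nonempty open set of initial conditions $(s,a)$, the regularized trajectory $s(t)$ converges, and $s_i(t)<-2/3$ for all $i$ and $t$. After repeating clauses suitably, this holds with $a(0)=\mathbf 1$ for an open set of $s(0)$.

### 3.5 Trade Energy for Time

Other losses might avoid these traps, so we finally consider a whole class of designs. Let $n=N+M$. A *weighted descent solver* assigns a system (1) to each 3-SAT formula, subject to the following conditions on the cube, for a polynomial $\Lambda=\Lambda(n)\ge1$:

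- We have $0\le f_m\le\Lambda$, $\|\nabla f_m\|\le\Lambda$ and $0\le r_m\le1$.
- The maps $\nabla f_m$ and $r_m$ are $\Lambda$-Lipschitz and computable to any requested number of bits in polynomial time.
- We have $s_i\partial_if_m\ge0$ whenever $|s_i|=1$.

Both solvers above qualify. An *$\varepsilon$-orbit* is a continuous, piecewise smooth path $(s,a)$, with $s$ in the cube and $a(0)=\mathbf 1$, such that
$$\Big\|\dot s+\sum_m a_m\nabla f_m(s)\Big\|\le\varepsilon A,\qquad |\dot a_m/a_m-r_m(s)|\le\varepsilon.$$
This models a device with arbitrary errors of size $\varepsilon$ relative to full scale.

> **Algorithm 1: Event-Driven Simulation**
>
> **Input:** formula, $s(0)$, horizon $T$, precision $\varepsilon$, step $\delta$.
>
> Set $t=0$ and $\log a=0$. While $t<T$:
>
> 1. Let $G=\nabla_s\mathcal L(p,s)$. Estimate $\|G\|$ within $\varepsilon/8$. Compute $\hat r\in[0,1]^M$ with $\|\hat r-r(s)\|_\infty\le\delta$.
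> 2. *Wait:* if the estimate is at most $3\varepsilon/8$, set $\Delta=\delta$ and keep $s$.
> 3. *Descend:* otherwise choose $\Delta$ with $(1-\delta)\delta\le A\Delta\le\delta$. Replace $s$ by a point of the cube within $\delta^2$ of $s-\delta G$.
> 4. Add $\Delta\hat r$ to $\log a$, and add $\Delta$ to $t$.
>
> **Return** the linear interpolation of $(s,\log a)$.

**Theorem 5.** For every weighted descent solver, rational $s(0)$ and $\varepsilon\in(0,1)$, Algorithm 1 with a suitable $\delta$ returns an $\varepsilon$-orbit on $[0,T]$. Its running time is polynomial in the input length, $T$ and $1/\varepsilon$.

Consequently, suppose there is a polynomial $P=P(n)$ with the following property. For every satisfiable formula, at least a $1/P$ fraction of the points $x$ of the cube are such that every $(1/P)$-orbit starting within $1/P$ of $x$ has a satisfying $\operatorname{sgn}s(t)$ at some $t\le P$. Then NP = RP.

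**Remark.** A descent step can take exponentially little analog time. The number of such steps is still polynomial, because by (2) each must be paid for by the initial loss or by movement of $p$.

## 4 Conclusion

Exponentially growing clause weights do not remove spurious attractors. Charging descent to the movement of the weights exhibits traps in both random and worst-case satisfiable formulas. It also limits what energy can buy at finite precision.

Our theorems do not determine the behavior on uniformly random 3-SAT near the satisfiability threshold, which was a main subject of the original experiments. Theorems 1 and 4 also give no useful lower bound on the volume of the basin. These questions remain open.

## Appendix

### Proof of Lemma 1

The minimizer is smooth in $t$ by the implicit function theorem, and $\nabla U(t,s^\circ)=0$. Therefore
$$\frac d{dt}g^2=-\eta\|\nabla U(t,s)\|^2+\partial_tU(t,s)-\partial_tU(t,s^\circ).$$
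Strong convexity gives $g^2\ge\frac\kappa2\|s-s^\circ\|^2$ and $\|\nabla U(t,s)\|^2\ge2\kappa g^2$. The difference of the last two terms is at most $\nu\|s-s^\circ\|$ in absolute value. Dividing by $2g$ proves the inequality where $g>0$.

Locally, the displayed derivative is $O(g)$ in absolute value, so $g$ is locally Lipschitz. At almost every zero of $g$ we have $\dot g=0$, and the inequality holds there too. ∎

### Proof of Lemma 2

Suppose each matrix $Y_m$ is supported on the rows and columns of the variables of clause $m$. By Cauchy–Schwarz and the identity $\frac1d\sum_m\sum_{i\in m}x_i^2=\sum_i\Sigma_{ii}x_i^2$,
$$\Big\|\frac1d\sum_mY_m\Big\|\le2\max_m\|Y_m\|.\tag{8}$$

For $x\in X$ we have
$$w_m\nabla^2\ell_m(x)=2c_mc_m^\top-\operatorname{diag}(c_{mi}^2)+O(\varepsilon).$$
By (3) and (8), $\nabla^2U=H+O(\varepsilon)\succeq\frac h2I$ on $X$.

Let $s^\circ$ minimize $U$ over $X$. Then
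$$0\ge U(t,s^\circ)-U(t,0)\ge-\|b\|\|s^\circ\|+\tfrac h4\|s^\circ\|^2.$$
Thus $\|s^\circ\|\le4\|b\|/h<\varepsilon$, so $s^\circ$ is interior and Lemma 1 applies. The equation $\nabla U(t,s^\circ)=0$ reads $(H+O(\varepsilon))s^\circ=b$. Hence $s^\circ=H^{-1}b+O(\varepsilon\|b\|)$. The Hessian bounds make $g$ comparable to $\|s-s^\circ\|$. This proves (4), and in particular $\|s\|=O(\|b\|+g)$.

Since $\nabla K_m(0)=-\gamma c_m$,
$$\dot w_m=w_m(K_m(s)-\gamma)=(-\gamma c_m+z_m)^\top s,$$
where $z_m$ is supported on clause $m$ and $\|z_m\|=O(\varepsilon)$. So $|\dot w_m|=O(\|s\|)$, and (8) gives $\dot b=-\gamma Ss+O(\varepsilon\|s\|)$. With (4), this proves (5).

Applying (8) once more,
$$\partial_t\nabla U(t,x)=\frac1d\sum_m\nabla\ell_m(x)(-\gamma c_m+z_m)^\top s=O(\|s\|).$$
Lemma 1 now gives (6).

By (5) and (6), there is a constant $C_1$ such that
$$\frac d{dt}(\|b\|+\theta g)\le-\Big(\frac\gamma2-C_1\varepsilon-C_1\theta\Big)\|b\|-\Big(\frac{h\theta\eta}2-C_1-C_1\theta\Big)g.$$
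Requiring $C_1(\varepsilon_0+\theta_0)\le\gamma/4$ and setting $C_0=2(2C_1+1)/h$ proves (7). ∎

### Proof of Corollary 1

Let $\Phi=\|b\|+\theta_0g$. Initially $\Phi=O(\delta)$, by (4). Until the state leaves $\mathcal R$, inequality (7) gives
$$\dot\Phi\le-\gamma\Phi/4,\qquad \int(\|b\|+g)\,dt=O(\delta).$$
By (4) and (5), the quantities $\|s\|$, $\|b\|$ and $\|w-\mathbf 1\|_\infty$ remain $O(\delta)$. For small $\delta$, the boundary of $\mathcal R$ is never reached. Finally, $\|s\|=O(\Phi)$ decays exponentially. ∎

### Proof of Theorem 1

We use Theorem 4(ii)–(iii) of Brito, Dumitriu, and Harris (2018). For a uniform simple bipartite biregular graph with fixed degrees $D>k$, with probability tending to one, the biadjacency matrix has full rank. Moreover, its least positive singular value is at least $\sqrt{D-1}-\sqrt{k-1}-o(1)$.

Our literal–clause graph is such a graph, conditioned on no clause containing both literals of a variable. This event has probability bounded away from zero. Indeed, in the configuration model it follows from simplicity of the $(2D,k)$-biregular variable–clause multigraph, which has probability bounded away from zero. So the conclusion holds for our $2N\times M$ incidence matrix $Z$.

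Take $d=2D$. Then $\Sigma_{ii}=1$, and $\Sigma\preceq kI$ by Cauchy–Schwarz. For a unit vector $v$,
$$v^\top\Sigma v=\frac{\|Z^\top(v,-v)\|^2}{2D}\ge\Big(1-\sqrt{k/D}\Big)^2-o(1)>0.505$$
for large $N$. Thus (3) holds with $S=\Sigma$, $h=0.01$ and $\varepsilon=\varepsilon_0$.

Since $\sum_m c_m=0$, the path $s\equiv0$, $w\equiv\mathbf 1$ solves (1). Choose $t_0$ with $\eta(t_0)\ge C_0/\theta_0$. By continuous dependence on initial conditions, all trajectories starting close enough to $(0,\mathbf 1)$ satisfy the hypotheses of Corollary 1 at time $t_0$.

A uniform assignment violates a given clause with probability $2^{-k}$. Each clause shares variables with at most $k(2D-1)$ others. The Lovász local lemma gives satisfiability if $e2^{-k}(k(2D-1)+1)\le1$, which follows from $D\le2^k/(2ek)$. Finally, $12k\le2^k/(2ek)$ for $k\ge14$. ∎

### Proof of Theorem 2

Flipping signs of variables preserves the form of the dynamics and the standard start. We may therefore take the hidden assignment to be all-true. The three signs $\sigma_1,\sigma_2,\sigma_3$ of a clause are exchangeable, with
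$$E\sigma_1=0,\qquad \rho:=E\sigma_1\sigma_2=\frac{4q-1}3\in(-\tfrac14,0],\qquad \rho':=E\sigma_1\sigma_2\sigma_3=4q.$$
Put $d=3M/N$, so that $d/N\to\infty$. Put $h=1+4\rho>0$, $S=I+2\rho\mathbf 1\mathbf 1^\top/N$ and $\varepsilon=\varepsilon_0$. Constants may depend on $q$.

**Concentration.** The matrix $E\Sigma$ has unit diagonal and off-diagonal entries $2\rho/(N-1)$. Independence gives
$$E\|\Sigma-E\Sigma\|_F^2\le3N/d,\qquad E\|b(0)\|^2=N/d.$$
So, with probability tending to one, (3) holds and $\|b(0)\|=o(1)$.

Next, we have
$$\partial_iU=\frac1d\sum_{m\ni i}w_m(s_i-c_{mi})\prod_{l\in m\setminus i}(1+s_l^2-2c_{ml}s_l).$$
For $w=\mathbf 1$, this expands into a bounded number of sums $\frac1d\sum_m\xi_mx_{l_m}y_{l'_m}$, with bounded coefficients. Here $l_m,l'_m$ are the other two variables of clause $m$, and $x,y\in[-1,1]^N$. The factor $\xi_m$ is a product of signs of the clause if $i\in m$, and is zero otherwise.

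The deviation of such a sum from its mean is bilinear in $(x,y)$, so it is largest at one of the $4^N$ pairs of sign vectors. For a fixed pair, the summands are independent and bounded by $1/d$, with total variance at most $1/d$. By Bernstein's inequality, a deviation of $u\le1$ has probability at most $2e^{-du^2/4}$. Since $d/N\to\infty$, a union bound makes all deviations $o(1)$ with probability tending to one.

Write $Q=1+\|s\|^2/N$ and $\mu=\frac1N\sum_i s_i$. For $w=\mathbf 1$, the mean of $\partial_iU$ is
$$E[(s_i-\sigma_1)(Q-2\sigma_2\mu)(Q-2\sigma_3\mu)]+O(1/N).$$
Changing each weight by at most $\zeta$ changes $\partial_iU$ by at most $64\zeta$. Fix $\zeta\in(0,\varepsilon]$ so small that $\zeta'=65\zeta$ satisfies $2\zeta'/h<h/20$ and $6\zeta'/h\le\varepsilon/2$. With probability tending to one, for all $i$, all $s$ and all $w$ with $\|w-\mathbf 1\|_\infty\le\zeta$,
$$\big|\partial_iU-(Q^2+4\rho\mu^2)s_i-4\rho Q\mu+4\rho'\mu^2\big|\le\zeta'.\tag{9}$$
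Also $|\mu(0)|\le h/20$ with probability tending to one. We assume all these events.

**Entry into $\mathcal R$.** Let $T$ be the first time at which $\|w-\mathbf 1\|_\infty=\zeta$ or $\|b\|=\varepsilon^2$. Use the fast time $\tau=\int_0^t\eta\ge td/32$. Before $T$, averaging (9) gives
$$\frac{d\mu}{d\tau}=-\big(Q(Q+4\rho)+4\rho\mu^2-4\rho'\mu\big)\mu+\text{error},\qquad|\text{error}|\le\zeta'.$$
The factor in parentheses is at least $h-5|\mu|$, hence at least $h/2$ while $|\mu|\le h/10$. It follows that
$$|\mu|\le\tfrac h{20}e^{-h\tau/2}+2\zeta'/h<h/10$$
up to time $T$.

By (9), $s_i-\mu$ decays at rate $Q^2+4\rho\mu^2\ge h/2$, with an additive error at most $2\zeta'$. Therefore
$$\|s\|_\infty\le3e^{-h\tau/2}+6\zeta'/h.$$
So there is $t_0=O(1/d)$ with $\|s\|_\infty\le\varepsilon$ on $[t_0,T)$.

Before $T$ we have $|\dot w_m|\le2$ and $\|\dot b\|\le4\sqrt N$. Up to time $\min(t_0,T)$, this gives $\|w-\mathbf 1\|_\infty=o(1)$ and $\|b\|=o(1)$. Hence $T>t_0$, and the state is in $\mathcal R$ on $[t_0,T)$.

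**Capture.** Apply (7) with $\theta=32C_0/d$. By (4), $g(t_0)=O(\sqrt N)$. So $\Phi=\|b\|+\theta g$ has $\Phi(t_0)=o(1)$. On $[t_0,T)$ we obtain
$$\|b\|=o(1),\qquad \int(\|b\|+g)\,dt=o(1).$$
By (5), $\|w-\mathbf 1\|_\infty=o(1)$ throughout. Thus $T=\infty$. Since $\dot\Phi\le-\gamma\Phi/4$, both $b$ and $g$ tend to zero, and so does $s$. ∎

### Proof of Theorem 3

**The gadget.** A *parity block* on three variables consists of the four clauses whose signs have product $+1$. An *equality block* on $(x_1,x_2,y)$ consists of the four clauses with signs $(+,-,\pm)$ and $(-,+,\pm)$. The latter forces $x_1=x_2$. The all-true assignment satisfies both kinds of block.

Let $j\equiv1\pmod 3$ be large. Take variables $x_1,x_2$ and $y_z$ for $z\in\mathbb Z_{13j}$. Split the $y$'s into $j$ singletons and $6j$ pairs. Include the following blocks:

- An equality block for each singleton.
- A parity block for each pair, joined with $x_1$ for $3j$ pairs and with $x_2$ for the others.
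- A parity block on $\{y_z,y_{z+1},y_{z+l}\}$ for each $z$ and each $2\le l\le(4j+2)/3$.

The triples are distinct, since in the last family the largest cyclic gap determines $z$. Each variable lies in $4j$ blocks, hence in $d=16j$ clauses. In each block the sign vectors sum to zero. The off-diagonal entries of $\sum_m c_mc_m^\top$ cancel, except at the pair $x_1,x_2$. So far, therefore, $b(0)=0$ and $\Sigma$ equals
$$S=I-\tfrac14(e_1e_2^\top+e_2e_1^\top).$$

Now delete the two clauses $(-,+,\pm)$ from one equality block. Then
$$\|\Sigma-S\|\le6/d,\qquad b(0)=\frac{2\sqrt2}{d}\,v,\qquad v=\frac{e_1-e_2}{\sqrt2}.$$
The eigenvalues of $S$ are $5/4$ on $v$, and $3/4$ and $1$ on $v^\perp$. With $h=1/2$ we get
$$H^{-1}v=\tfrac23v,\qquad \|H^{-1}\|=2,\qquad Bv=\tfrac56\gamma v,\qquad B\succeq\gamma I\ \text{ on }v^\perp.$$

**An invariant cone.** Choose $\varepsilon$ small, and then $j$ large. Start the gadget with unit weights in the ball
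$$\|s(0)-H^{-1}b(0)\|<\varepsilon\|b(0)\|.\tag{10}$$
Condition (3) holds and Corollary 1 applies at time zero. So the state stays in $\mathcal R$.

Put $\alpha=v^\top b$ and $b_\perp=b-\alpha v$. We claim that at all times
$$\alpha>0,\qquad\|b_\perp\|<\alpha/10,\qquad g<\sqrt\varepsilon\,\alpha.\tag{11}$$
This holds initially, because $g(0)=O(\varepsilon\alpha(0))$ by (4). Up to a first time of failure, (5) gives
$$\dot\alpha=-\big(\tfrac56\gamma+O(\sqrt\varepsilon)\big)\alpha.$$
So $\alpha$ is still positive at that time, and one of two cases occurs:

- If $\|b_\perp\|=\alpha/10$, then (5) gives $\frac d{dt}\log\|b_\perp\|\le-\gamma+O(\sqrt\varepsilon)$.
- If $g=\sqrt\varepsilon\,\alpha$, then (6) gives $\frac d{dt}\log g\le-\eta/4+O(\varepsilon^{-1/2})$, where $\eta\ge j/2$. The inequality (6) holds at this particular time because $g>0$.

In either case, our choice of $\varepsilon$ and $j$ makes the ratio to $\alpha$ strictly decreasing at that time. This is impossible at a first failure, so (11) holds.

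By (4) and (11),
$$\|s-\tfrac23\alpha v\|\le\big(\tfrac15+O(\sqrt\varepsilon)\big)\alpha.$$
Since $\sqrt2/3>1/5$, we have $s_1(t)>0>s_2(t)$ for all $t$. Hence every intact equality block always contains a violated clause.

**Amplification.** Fix the gadget and take $N/(13j+2)$ disjoint copies. They evolve independently. Under the standard start, each lies in its ball (10) with a fixed positive probability, independently of the others. By the Chernoff bound, for a suitable $c>0$, at least $cN$ copies do so with probability at least $1-e^{-cN}$. ∎

### Proof of Theorem 4

Use the coordinates $u=(\mathbf 1+s)/2$. Then $\dot u=-\frac A4\nabla_u\mathcal L$, and
$$K_0=\prod_i(1-u_i),\qquad K_i=u_i(1-u_{i+1}).$$
The regularizer is $\frac\beta N\sum_i\sin^2\pi u_i$.

Let $z\in(0,1)$ solve $(1-z)^{N-1}=z$. For $N\ge11$ we have $z<1/6$. As $N\to\infty$ we have $z\to0$, and the equation then forces $Nz\to\infty$. Choose $N\ge11$ with
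$$\pi^2\beta<Nz(1-z).$$
For $N=11$ we have $z>1/7$. The right side then exceeds $66/49>\pi^2/8$.

**A stationary point.** Put $u^*=z\mathbf 1$, $\lambda=z(1-z)$, $\xi=1/z$ and $\chi=1/(1-z)$. Note that $\xi>5\chi$. At $u^*$ every $K_m$ equals $\lambda$, and
$$\nabla K_0=-\lambda\chi\mathbf 1,\qquad\nabla K_i=\lambda(\xi e_i-\chi e_{i+1}).$$
The regularizer has gradient $\phi\mathbf 1$ and Hessian $\phi'I$ there, where
$$\phi=\frac{\pi\beta}N\sin2\pi z,\qquad\phi'=\frac{2\pi^2\beta}N\cos2\pi z.$$
Since $z<1/6$, we have $\phi'\ge\chi\phi$. The choice of $N$ gives $0\le\phi\le2\pi^2\beta z/N<2\lambda^2\chi$. So there is $\bar p\in(0,1/N)$ such that, with $\bar p_0=1-N\bar p$,
$$2\lambda^2\big(\bar p_0\chi-\bar p(\xi-\chi)\big)=\phi.\tag{12}$$
This says that $\nabla_u\mathcal L=0$ at $u^*$ for the weights $(\bar p_0,\bar p,\dots,\bar p)$.

**Its Hessian.** For $\psi=\nabla\log K_m$ we have $\nabla^2K_m^2=K_m^2(4\psi\psi^\top-2\operatorname{diag}(\psi_i^2))$. At $u^*$ it follows that
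$$\sum_{i\ge1}\nabla^2K_i^2\succeq2\lambda^2(\xi^2+\chi^2-4\xi\chi)I,\qquad\nabla^2K_0^2\succeq-2\lambda^2\chi^2I.$$
By (12), the Hessian $H_*$ of $\mathcal L$ satisfies
$$H_*\succeq\big(2\lambda^2\bar p\,(\xi^2-5\xi\chi+2\chi^2)+\phi'-\chi\phi\big)I\succ0.$$

**Attraction.** Parametrize $p$ by $\omega_i=\log(a_i/a_0)-\log(\bar p/\bar p_0)$. Then $\dot\omega_i=K_i-K_0$, so
$$\dot\omega=J(u-u^*)+O(\|u-u^*\|^2),\qquad J=\lambda(\xi I-\chi\Pi+\chi\mathbf 1\mathbf 1^\top),$$
where $\Pi$ is the cyclic shift. The matrix $J$ is invertible, because $v^\top Jv\ge\lambda(\xi-\chi)\|v\|^2$.

The Jacobian of $(p_1,\dots,p_N)$ at $\omega=0$ is $\Gamma=\bar pI-\bar p^2\mathbf 1\mathbf 1^\top\succ0$. By the implicit function theorem, $\mathcal L$ has a local minimizer
$$u^\circ=u^*-2\lambda H_*^{-1}J^\top\Gamma\omega+O(\|\omega\|^2).$$

Apply Lemma 1 to $\mathcal L$ on a small ball around $u^*$, noting that $\nu=O(\|\dot\omega\|)$. Put $b=\Gamma^{1/2}\omega$. Near $(u^*,0)$ we obtain, for some $c>0$,
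$$\dot b=-B_*b+O(\|b\|^2+g),\qquad\dot g\le-cAg+O(\|b\|+g),$$
where $B_*=2\lambda\Gamma^{1/2}JH_*^{-1}J^\top\Gamma^{1/2}\succ0$.

The total weight $A$ is nondecreasing. Choose $\theta>0$ small and then $A_0$ large. As in the proof of (7), $\|b\|+\theta g$ decays exponentially in a neighborhood of $(u^*,0)$ whenever $A(0)>A_0$. This function is comparable to $\|\omega\|+\|u-u^*\|$. Hence trajectories that start close enough stay in any prescribed neighborhood and converge. Finally, $2z-1<-2/3$.

The conditions on $a(0)$ are that $\omega$ is small and $A$ is large. Some integer vector satisfies them. Repeating clause $m$ exactly $a_m(0)$ times with unit weights gives the same flow for $s$. ∎

### Proof of Theorem 5

Take a dyadic $\delta$ within a factor two of $c\varepsilon^2/\Lambda^2$, for a small absolute constant $c$. Since $A\ge1$, every step has $\Delta\le\delta$.

**The output is an orbit.** The boundary condition and the Lipschitz bound give
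$$-\Lambda(1-s_i)\le G_i\le\Lambda(1+s_i).$$
So $s-\delta G$ lies in the cube.

During one step, each weight grows by a factor in $[1,e^\Delta]$. Thus $p$ moves by at most $2\Delta$ in $\ell_1$, while $s$ moves by at most $2\delta\Lambda$. Throughout the step, $\nabla_s\mathcal L$ is within $4\delta\Lambda^2$ of $G$, and $r_m(s)$ is within $3\delta\Lambda^2$ of $\hat r_m$.

In a waiting step, $\dot s=0$ and $\|G\|\le\varepsilon/2$. In a descent step, $\dot s/A=-G+O(\delta\Lambda)$. In both cases the orbit conditions hold.

**Counting steps.** There are at most $T/\delta+1$ waiting steps. A descent step has $\|G\|\ge\varepsilon/4$. By smoothness, at fixed $p$ it lowers $\mathcal L$ by at least
$$\tfrac\delta2\|G\|^2-\Lambda\delta^2\ge\delta\varepsilon^2/64.$$
In any step, the movement of $p$ raises $\mathcal L$ by at most $2\Lambda\Delta$. The durations sum to at most $T+1$, and $0\le\mathcal L\le\Lambda$. Telescoping bounds the number of descent steps by
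$$\frac{64\Lambda(2T+3)}{\delta\varepsilon^2}.$$

**Precision.** We have $A\le Me^{T+1}$. So $\Delta$, $\hat r$ and each new $s$ can be chosen on a grid of spacing $2^{-L}$, with $L=O(T+\log(n/\delta))$. Then $\log a$ lies on a grid of spacing $2^{-2L}$. Every step takes polynomial time.

**The consequence.** Draw a uniform point $x$ of the cube to enough bits that the truncation error is below $1/P$. Run Algorithm 1 from the truncated point, with $T=P$ and $\varepsilon=1/P$.

On each linear piece, $\operatorname{sgn}s(t)$ takes at most $2N+1$ values. We can list and check all of them. For a satisfiable formula, this finds a solution with probability at least $1/P$. For an unsatisfiable formula it never does. Repeating $O(P)$ times places 3-SAT in RP. ∎
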